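\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propn}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Tan}{\mathcal{T}}
\newcommand{\xbar}{{\overline{x}}}
\newcommand{\ybar}{{\overline{y}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rbd}{rbd}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\epi}{epi}
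\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lim}{Lim}

\title{Generic necessity of metric subregularity and subtransversality\\
for linear convergence without a common rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what regularity is forced by linear convergence of a fixed point iteration when each
sequence is allowed its own rate. For an averaged mapping that is directionally differentiable at
one relative interior point of its fixed point set, R-linear convergence from a dense set of
starting points forces {\em metric subregularity} throughout that relative interior. For projection
methods on arbitrary closed convex sets, R-linear convergence of every sequence forces
{\em subtransversality} at all common points outside a closed nowhere dense subset of the relative
boundary of the intersection. We characterize the exceptional sets that occur for each compact
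intersection, and we characterize the tangent cones that occur. In particular, every closed nowhere
dense subset of a circle is the exceptional set of alternating projections for some pair of convex
sets in $\Rbb^3$.
\end{abstract}

{\small \noindent {\bfseries 2020 Mathematics Subject Classification:}
Primary 49J53, 65K10; Secondary 47H09, 47H11, 52A20, 90C25.}

\section{Introduction}
Error bounds have been the standard route to linear convergence of projection methods since the work
of Bauschke and Borwein \cite{BauBor93,BauBor96}. Luke, Teboulle and Thao \cite{LTT} proved two
converses. Metric subregularity holds if every step of a fixed point iteration reduces the distance
to the fixed points by a common factor \cite[Theorem 3.12]{LTT}. Two convex sets are subtransversal
at a point if all alternating projections sequences starting nearby converge R-linearly with a
common rate \cite[Theorem 5.4]{LTT}. These results are usually summarized by saying that
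subtransversality is necessary for linear convergence \cite{KLT,Kruger}. But knowing that an
algorithm always converges linearly does not provide one rate for all starting points. What is
necessary if the rate may depend on the starting point?

For subspaces the distinction disappears, by the dichotomy between linear and arbitrarily slow
convergence \cite{BDH,BGM}. For nonlinear sets, sublinear rates have been computed for particular
classes of tangential intersections, chiefly at isolated common points \cite{BDNP,OSW}. We are not
aware of an earlier answer for general convex sets. The one given here has the form of a uniform
boundedness principle with an exceptional set, which can be described exactly.

We use the terminology of \cite{LTT}, recalled in Section \ref{s:notation}. Section \ref{s:fp}
concerns averaged mappings. Its main result is a dichotomy (Theorem \ref{t:dichotomy}): under
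directional differentiability at a single relative interior point of the fixed point set, either
metric subregularity holds on the whole relative interior, or an open set of starting points
produces sublinear convergence. Thus R-linear convergence from a dense set of starting points forces
metric subregularity, with no monotonicity and no common rate (Corollary \ref{c:msr}). Examples
\ref{eg:nodiff} and \ref{eg:mult} show that the differentiability assumption is needed and that the
conclusion can fail on the entire relative boundary.

More is true for projection methods, which are treated in Section \ref{s:feas} with no assumption on
the sets beyond closedness, convexity and a common point. If every sequence converges R-linearly,
then the tangent cones satisfy a restriction at every common point (Theorem \ref{t:cones}), and
subtransversality can fail only on a closed nowhere dense subset of the relative boundary of the
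intersection (Theorem \ref{t:generic}). The main difficulty is that Baire's theorem needs information
at {\em prescribed} limit points, whereas a sequence started near a degenerate point will usually
converge somewhere else. We use the Brouwer degree to find slow sequences with a given limit.

Section \ref{s:AP} shows that both results are exact, already for alternating projections. For every
compact convex intersection, each exceptional set allowed by Theorem \ref{t:generic} occurs (Theorem
\ref{t:allsets}), and each pair of cones allowed by Theorem \ref{t:cones} at a relative boundary point
occurs for some intersection (Theorem \ref{t:allcones}). In particular, the common rate in
\cite[Theorem 5.4]{LTT} can be omitted in the plane, but not in $\Rbb^3$.

Convexity is used throughout, and finite dimensionality is essential (Example \ref{eg:hilbert}). We
leave open which of these conclusions extend to the almost averaged mappings and nonconvex sets of
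\cite{LTT,LukThaTam}.

\section{Notation and basic definitions}\label{s:notation}
The space $\Ebb$ is Euclidean, $\Ball$ is its closed unit ball, and $t_+:=\max\{t,0\}$. For a closed
convex set $A$ we write $P_A$ for the projector, $\aff A$, $\ri A$ and $\rbd A$ for the affine hull,
relative interior and relative boundary, and $\Tan_A(x)$ and $N_A(x)$ for the tangent and normal
cones at $x\in A$. The polar of a cone $K$ is $K^\circ$.

\begin{defn}[R-linear and sublinear convergence]
Let $x_k\to\xbar$. The convergence is \emph{R-linear} if $\|x_k-\xbar\|\le\gamma c^k$ for some
$\gamma>0$, some $c\in[0,1)$ and all $k$. It is \emph{sublinear} if $x_k\neq\xbar$ for all $k$ and
$\|x_{k+1}-\xbar\|/\|x_k-\xbar\|\to1$.
\end{defn}
The two properties exclude each other. When we say that several sequences converge R-linearly, both
$\gamma$ and $c$ may depend on the sequence.

Let $T:\Ebb\to\Ebb$ and $\Phi:=\Id-T$. The mapping $T$ is {\em averaged} if, for some
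$\alpha\in(0,1)$,
\begin{equation}\label{e:av}
\|Tx-Tz\|^2+\tfrac{1-\alpha}{\alpha}\|\Phi x-\Phi z\|^2\le\|x-z\|^2\quad\forall x,z\in\Ebb.
\end{equation}
Expanding the first term gives
\begin{equation}\label{e:coco}
\ip{\Phi x-\Phi z}{x-z}\ge\tfrac12\|\Phi x-\Phi z\|^2\quad\forall x,z\in\Ebb.
\end{equation}
From now on $T$ is averaged, $S:=\Fix T$ is nonempty, and $L$ is the linear subspace parallel to
$\aff S$. An {\em orbit} is a sequence $x_k=T^kx_0$.

We use the following standard facts \cite[Chapters 4 and 5]{BC}. The set $S$ is closed and convex.
Along an orbit, $\|\Phi x_k\|$ is nonincreasing, and so is $\|x_k-y\|$ for each $y\in S$. Each orbit
converges to a point $\Pi x_0\in S$. Since the iterates $T^k$ are nonexpansive, so is $\Pi$, and
$T^k\to\Pi$ uniformly on compact sets.

\begin{defn}[metric subregularity]
The mapping $\Phi$ is \emph{metrically subregular} at $\xbar\in S$ (for $0$) if there is $\kappa>0$
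such that $\dist(x,S)\le\kappa\|\Phi x\|$ for all $x$ near $\xbar$.
\end{defn}
In this case all orbits starting near $\xbar$ converge R-linearly with a common rate; compare
\cite[Theorem 3.11]{LTT}. Indeed, balls around $\xbar$ are invariant, on a small ball \eqref{e:av}
reduces $\dist(\cdot,S)$ by a fixed factor at each step, and $\|x_k-\Pi x_0\|\le2\dist(x_k,S)$.

The mapping $T$ is {\em directionally differentiable} at $x\in S$ if
$T'_xu:=\lim_{t\downarrow0}(T(x+tu)-x)/t$ exists for all $u$. This always holds if $T$ is
semialgebraic, since bounded semialgebraic functions of one variable have one-sided limits. As $T$
is Lipschitz, the limit is uniform for bounded $u$. The derivative $T'_x$ is averaged and positively
homogeneous, so
\[
K(x):=\Fix T'_x
\]
is a closed convex cone. It contains $S-x$, and hence $\Tan_S(x)$.

\section{Averaged fixed point iterations}\label{s:fp}

\subsection{Slow cones}
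We first isolate the directions in which $T$ moves points by much less than their distance to a
fixed point.

\begin{defn}[slow cone]\label{d:slow}
A closed convex cone $K$ is a \emph{slow cone} of $T$ on $Y\subset S$ if, for all sequences
$y_n\in Y$ and $0\ne u_n\to0$,
\[
\|\Phi(y_n+u_n)\|=o(\|u_n\|)\quad\Longleftrightarrow\quad\dist(u_n,K)=o(\|u_n\|).
\]
\end{defn}
If $T$ is directionally differentiable at $x\in S$, then $K(x)$ is a slow cone on $\{x\}$. This is
because $\Phi(x+u)=u-T'_xu+o(\|u\|)$, and the continuous functions $\|u-T'_xu\|$ and $\dist(u,K(x))$
have the same zeros on the unit sphere.

The next lemma says that an orbit which starts slowly remains slow. It is a nonsmooth form of the
invariant cone arguments of stable manifold theory. A related attraction to degenerate directions is
known for Newton-type methods \cite{IKS}.

\begin{lemma}[slow orbits stay slow]\label{l:trap}
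Let $K$ be a slow cone of $T$ on $Y$. There are $\eps_0,\rho_0>0$ such that, whenever
\begin{equation}\label{e:start}
y\in Y,\qquad 0<\|x_0-y\|\le\rho_0,\qquad\|\Phi x_0\|\le\eps_0\|x_0-y\|,
\end{equation}
the orbit of $x_0$ has the following properties.
\begin{enumerate}[(i)]
\item For all $k$ we have $x_k\ne y$, $\|x_{k+1}-x_k\|\le\frac14\|x_k-y\|$ and
$\dist(x_k-y,K)\le\frac18\|x_k-y\|$.
\item If $x_k\to y$, then the convergence is sublinear.
\end{enumerate}
\end{lemma}

\begin{proof}
By Definition \ref{d:slow} there is $\eps_0\in(0,\frac18]$ such that
\begin{equation}\label{e:nearK}
y\in Y,\quad\|u\|\le\eps_0,\quad\|\Phi(y+u)\|\le2\eps_0\|u\|
\quad\Longrightarrow\quad\dist(u,K)\le\tfrac18\|u\|.
\end{equation}
For $\eps\in(0,\eps_0]$ choose an integer $N=N(\eps)\ge\alpha/((1-\alpha)\eps^2)$. Using the other
implication in Definition \ref{d:slow}, choose $\rho(\eps)\in(0,\eps_0]$ such that
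\begin{equation}\label{e:inK}
\|\Phi(y+u)\|\le\min\left\{\tfrac{\eps}{4},\tfrac1{4N}\right\}\|u\|
\quad\forall y\in Y,\ \forall u\in K\cap\rho(\eps)\Ball.
\end{equation}
Write $t_k:=\|x_k-y\|$ and $s_k:=\|\Phi x_k\|/t_k$. We claim that
\begin{equation}\label{e:block}
0<t_0\le\rho(\eps),\quad s_0\le\eps_0\quad\Longrightarrow\quad
t_k\ge t_0/2\ \mbox{ for }k\le N,\quad s_N\le\eps.
\end{equation}
Let $(w_k)$ be the orbit of $w_0:=y+P_K(x_0-y)$. By \eqref{e:nearK} and \eqref{e:inK},
\[
\|x_k-w_k\|\le\|x_0-w_0\|\le t_0/8,\qquad
\|\Phi w_k\|\le\|\Phi w_0\|\le\min\left\{\tfrac{\eps}{4},\tfrac1{4N}\right\}t_0 .
\]
For $k\le N$ this gives $\|x_k-x_0\|\le t_0/8+t_0/4+t_0/8$, so $t_k\ge t_0/2$. Summing \eqref{e:av}
along the two orbits yields
\[
\tfrac{1-\alpha}{\alpha}\sum_{k<N}\|\Phi x_k-\Phi w_k\|^2\le(t_0/8)^2.
\]
Hence $\|\Phi x_k-\Phi w_k\|\le\eps t_0/8$ for some $k<N$. Then
$\|\Phi x_N\|\le\|\Phi x_k\|\le\eps t_0/2\le\eps t_N$, which proves \eqref{e:block}.

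Both $t_k$ and $\|\Phi x_k\|$ are nonincreasing, so \eqref{e:block} can be applied to successive
blocks of $N$ steps. We obtain
\begin{equation}\label{e:forever}
0<t_0\le\rho(\eps),\quad s_0\le\eps\quad\Longrightarrow\quad
t_k>0,\quad s_{kN}\le\eps,\quad s_k\le2\eps\quad\forall k.
\end{equation}
Put $\rho_0:=\rho(\eps_0)$. Part (i) follows from \eqref{e:forever} with $\eps=\eps_0$, together with
\eqref{e:nearK}.

Suppose now that $t_k\to0$, and let $\eps\in(0,\eps_0]$. Some multiple $j$ of $N(\eps_0)$ satisfies
$t_j\le\rho(\eps)$ and $s_j\le\eps_0$. By \eqref{e:block}, $s_{j+N(\eps)}\le\eps$, and by
\eqref{e:forever}, $s_k\le2\eps$ from then on. Thus $s_k\to0$. Since $1-s_k\le t_{k+1}/t_k\le1$, part
(ii) follows.
\end{proof}

Monotonicity of $\Phi$ carries slow directions from one relative interior point of $S$ to all the
others.

\begin{lemma}[the slow cone is constant on the relative interior]\label{l:const}
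If $T$ is directionally differentiable at $\xbar\in\ri S$, then $K(\xbar)$ is a slow cone of $T$ on
every compact set $Y\subset\ri S$.
\end{lemma}

\begin{proof}
We may assume that $\xbar\in Y$. Choose $r>0$ with $Y+(r\Ball\cap L)\subset S$, and $\lambda\in(0,1)$
with $\frac{\lambda}{1-\lambda}\diam Y\le r$. We show that
\begin{equation}\label{e:compare}
\|\Phi(y'+\lambda u)\|^2\le4\|u\|\,\|\Phi(y+u)\|\quad\forall y,y'\in Y,\ \forall u\in\Ebb.
\end{equation}
Put $z:=y+u$, $z':=y'+\lambda u$ and $l:=\frac{\lambda}{1-\lambda}(y-y')$. Then $y'-l$ and $y+l$
belong to $S$, and $z-z'=\frac{1-\lambda}{\lambda}(l+\lambda u)$. Applying \eqref{e:coco} in turn to
the pairs $(z',y'-l)$, $(z,z')$ and $(z,y+l)$ gives
\[
\tfrac12\|\Phi z'\|^2\le\ip{\Phi z'}{l+\lambda u}\le\ip{\Phi z}{l+\lambda u}
\le(1+\lambda)\ip{\Phi z}{u},
\]
which implies \eqref{e:compare}.

Let $y_n\in Y$ and $0\neq u_n\to0$. If $\Phi(y_n+u_n)=o(\|u_n\|)$, then
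$\Phi(\xbar+\lambda u_n)=o(\|u_n\|)$ by \eqref{e:compare}, so $\dist(u_n,K(\xbar))=o(\|u_n\|)$.
Conversely, the last relation gives $\Phi(\xbar+u_n/\lambda)=o(\|u_n\|)$, and \eqref{e:compare} then
gives $\Phi(y_n+u_n)=o(\|u_n\|)$.
\end{proof}

\subsection{Necessity of metric subregularity}

\begin{thm}[dichotomy on the relative interior]\label{t:dichotomy}
Let $T$ be averaged and directionally differentiable at some point $\xbar\in\ri S$.
\begin{enumerate}[(i)]
\item If $K(\xbar)=L$, then $\Phi$ is metrically subregular at every point of $\ri S$.
\item If $K(\xbar)\ne L$, then every neighborhood of every $\ybar\in\ri S$ contains a nonempty open
set of starting points whose orbits converge sublinearly. At least one of these orbits converges to
$\ybar$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Suppose that subregularity fails at $\ybar\in\ri S$. Then there are $z_n\notin S$ with
$z_n\to\ybar$ and $\|\Phi z_n\|=o(\dist(z_n,S))$. For large $n$ the points $y_n:=P_Sz_n$ lie in a
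compact subset of $\ri S$, so $u_n:=z_n-y_n$ is orthogonal to $L$. Lemma \ref{l:const} gives
$\|u_n\|=\dist(u_n,L)=o(\|u_n\|)$, a contradiction.

(ii) The convex cone $K(\xbar)$ strictly contains $L$, so it contains a unit vector $v\perp L$. Take
$r>0$ so small that $\ybar+r\Ball$ lies in the given neighborhood and that
$Y:=S\cap(\ybar+r\Ball)$ lies in $\ri S$. Let $\eps_0,\rho_0$ be given by Lemmas \ref{l:trap} and
\ref{l:const}, and define the open set
\[
\Omega:=\{x\mid\|x-\ybar\|<\min\{r,\rho_0/2\},\ \|\Phi x\|<\eps_0\dist(x,S)\}.
\]
If $x_0\in\Omega$ and $y:=\Pi x_0$, then $\|y-\ybar\|\le\|x_0-\ybar\|$. Hence \eqref{e:start} holds,
and the orbit converges sublinearly.

For $t>0$ and $l\in L\cap t\Ball$ put $x(l):=\ybar+l+tv$. When $t$ is small, $\ybar+l\in S$ and
$\dist(x(l),S)=t$. Also $\|\Phi x(l)\|=o(t)$ uniformly in $l$, because $l+tv\in K(\xbar)$. Fix $t$ so
small that all the points $x(l)$ lie in $\Omega$. Since $\Pi$ is nonexpansive and fixes $\ybar+l$,
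the continuous mapping
\[
l\mapsto\ybar+l-\Pi x(l)
\]
sends $L\cap t\Ball$ into itself. By Brouwer's theorem it has a fixed point $l$, and then
$\Pi x(l)=\ybar$.
\end{proof}

\begin{cor}[necessary and sufficient conditions without a common rate]\label{c:msr}
Under the assumptions of Theorem \ref{t:dichotomy}, the following are equivalent.
\begin{enumerate}[(a)]
\item The starting points with R-linearly convergent orbits are dense in some open set that meets $S$.
\item For some $\ybar\in\ri S$, all orbits with limit $\ybar$ converge R-linearly.
\item $\Phi$ is metrically subregular at some point of $S$.
\item $\Phi$ is metrically subregular at every point of $\ri S$.
\end{enumerate}
\end{cor}

\begin{proof}
An open set that meets $S$ also meets $\ri S$. So each of (a) and (b) excludes case (ii) of Theorem
\ref{t:dichotomy}, and therefore implies (d). Clearly (d) implies (c). The sufficiency of metric
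subregularity recalled in Section \ref{s:notation} gives (c)$\Rightarrow$(a) and
(d)$\Rightarrow$(b).
\end{proof}

The next two examples mark the limits of this result.

\begin{eg}[directional differentiability is needed]\label{eg:nodiff}
For $n\ge3$ let $t_n:=2^{-n^3}$ and $I_n:=[2t_n/n,\,2(1-1/n)t_n]$. Let $\Phi:\Rbb\to\Rbb$ be the odd
function equal to $t_n/n+(t-t_n)_+$ on $I_n$ and to $t/2$ at all other $t\ge0$. It is nondecreasing
and $1$-Lipschitz, so $T=\Id-\Phi$ is averaged, with $S=\{0\}$. A positive orbit spends at most $2n$
steps in $I_n$ and is halved at all other steps. It therefore falls below $2^{-j}$ within
$j+O(j^{2/3})$ steps. So every orbit converges R-linearly, although $\Phi(t_n)/t_n\to0$.
\end{eg}

\begin{eg}[failure on the whole relative boundary]\label{eg:mult}
The proximal method of multipliers for the constraint $w^2/2\le0$, with zero objective, is the
mapping $T(\mu,w)=(\mu^+,w^+)$ on $\Rbb^2$ determined by
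\[
\mu^+=\left(\mu+(w^+)^2/2\right)_+,\qquad w^+=w/(1+\mu^+).
\]
It is semialgebraic, and it is averaged because it is the resolvent of the saddle operator of the
Lagrangian $\mu w^2/2$, $\mu\ge0$. Here $S=\Rbb_+\times\{0\}$. If $w_0=0$, the orbit is constant after
one step. Otherwise $\mu_k\ge\mu_2>0$ for $k\ge2$, so $w_k$ and $\mu_{k+1}-\mu_k$ decay geometrically.
Thus all orbits converge R-linearly. But $\|\Phi(0,w)\|=O(w^2)$, so metric subregularity fails at the
only point of $\rbd S$.
\end{eg}

One restriction does hold at relative boundary points, and it is the key to the next section.

\begin{propn}[slow orbits with a prescribed limit]\label{p:degree}
Let $T$ be directionally differentiable at $\xbar\in S$. If $K(\xbar)$ is a linear subspace different
from $\Tan_S(\xbar)$, then there are orbits starting arbitrarily close to $\xbar$ that converge
sublinearly to $\xbar$.
\end{propn}

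\begin{proof}
Assume that $\xbar=0$ and put $K:=K(0)$. Then $S\subset K$ and $K\ne\{0\}$. Apply Lemma \ref{l:trap}
with $Y=\{0\}$. If $U$ is a sufficiently small open ball of $K$ centered at $0$, then every point of
its boundary sphere $\partial U$ satisfies \eqref{e:start}. By Lemma \ref{l:trap}(ii), it suffices to
find $x_0\in\partial U$ with $\Pi x_0=0$.

Consider the continuous mappings $G_k:=P_KT^k:\overline U\to K$. For $x_0\in\partial U$, Lemma
\ref{l:trap}(i) gives
\[
\|G_{k+1}x_0-G_kx_0\|\le\tfrac14\|x_k\|<\tfrac78\|x_k\|\le\|G_kx_0\|.
\]
So the linear homotopy from $G_k$ to $G_{k+1}$ has no zero on $\partial U$. As $G_0$ is the identity,
the Brouwer degree \cite[Chapter 1]{Deimling} satisfies $\deg(G_k,U,0)=1$ for all $k$.

The mappings $G_k$ converge uniformly to $P_K\Pi=\Pi$. If $\Pi$ had no zero on $\partial U$, we would
have $\deg(\Pi,U,z)=1$ for $z=0$, and hence for all $z\in K$ near $0$. The set $\Pi(U)\subset S$ would
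then contain a neighborhood of $0$ in $K$. This contradicts $\Tan_S(0)\ne K$.
\end{proof}

\section{Convex feasibility}\label{s:feas}
Let $A_1,\dots,A_m\subset\Ebb$ be closed convex sets with a common point. By a {\em projection
method} we mean a mapping $T$ built from relaxed projectors $(1-\lambda)\Id+\lambda P_{A_i}$,
$\lambda\in(0,2)$, by finitely many compositions and convex combinations with positive weights, in
such a way that each set is used. Alternating, cyclic and averaged projections are examples. Such a
mapping is averaged and $S=\Fix T=\bigcap_iA_i$ \cite[Chapter 4]{BC}.

At $x\in A_i$ the projector $P_{A_i}$ is directionally differentiable, and its derivative is the
projector onto $\Tan_{A_i}(x)$ \cite{Zar}. By the chain rule for Lipschitz mappings, $T'_x$ exists at
every $x\in S$ and is the same projection method applied to the tangent cones. Therefore
\[
K(x)=\bigcap_{i=1}^m\Tan_{A_i}(x)\quad\forall x\in S.
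\]

\begin{defn}[subtransversality and the exceptional set]
Let $f:=\max_i\dist(\cdot,A_i)$. The collection $\{A_1,\dots,A_m\}$ is \emph{subtransversal} at
$\xbar\in S$ if there is $\kappa>0$ such that $\dist(z,S)\le\kappa f(z)$ for all $z$ near $\xbar$. The
\emph{exceptional set} $E$ consists of the points of $S$ at which this fails.
\end{defn}
The set $E$ is closed by its definition.

\subsection{A necessary condition at every common point}

\begin{thm}[necessary condition on the tangent cones]\label{t:cones}
Suppose that every orbit of some projection method converges R-linearly. Then
\begin{equation}\label{e:N}
K(x)=L\quad\forall x\in\ri S,\qquad\qquad\Tan_S(x)\subset K(x)\subsetneq L\quad\forall x\in\rbd S.
\end{equation}
\end{thm}

\begin{proof}
The first assertion follows from Theorem \ref{t:dichotomy}. Let $x\in\rbd S$ and $y\in\ri S$, and
write $y=(1-\lambda)x'+\lambda x$ with $x'\in S$ and $\lambda\in(0,1)$. For $a\in A_i$ we have
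$y+\lambda(a-x)=(1-\lambda)x'+\lambda a\in A_i$. Hence $\Tan_{A_i}(x)\subset\Tan_{A_i}(y)$, and
$K(x)\subset K(y)=L$. Since $\Tan_S(x)\ne L$, Proposition \ref{p:degree} excludes $K(x)=L$.
\end{proof}

\subsection{Generic necessity of subtransversality}
Call $x\in\rbd S$ {\em smooth} if $N_S(x)\cap L$ contains exactly one unit vector, denoted $\nu(x)$.
The set $\Sigma$ of smooth points is dense in $\rbd S$, and $\nu$ is continuous on $\Sigma$. This is
\cite[Theorem 25.5]{Rock70}, applied to the gauge of $S$ about a relative interior point. For each
$j$, the points having two unit normals in $L$ at distance at least $1/j$ form a closed set. So
$\Sigma$ is a $G_\delta$ subset of $\rbd S$, and hence a Baire space.

Let $h$ be the support function of $S$. For a unit vector $\nu\in L$ put
$F_\nu:=\{x\in S\mid\ip{\nu}{x}=h(\nu)\}$, and let
\[
X:=\{\nu(x)\mid x\in\Sigma\}
\]
be the set of normals at smooth points. A vector normal to $S$ at a point of $\ri F_\nu$ is normal at
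all points of $F_\nu$. Consequently, for $\nu\in X$, every point of $\ri F_\nu$ is smooth with normal
$\nu$. For $D\subset X$ we define
\[
\Lim D:=\{x\mid\mbox{each neighborhood of $x$ meets $F_\nu$ for infinitely many }\nu\in D\}.
\]

Condition \eqref{e:N} reduces subtransversality to a lower bound on one function on $X$.

\begin{lemma}[slopes at smooth points]\label{l:slope}
Assume \eqref{e:N}. For $\nu\in X$ there is a largest number $\sigma(\nu)$ such that
\begin{equation}\label{e:sigma}
f(z)\ge\sigma(\nu)\left(\ip{\nu}{z}-h(\nu)\right)\quad\forall z\in\aff S,
\end{equation}
and $\sigma(\nu)>0$. A point $\xbar\in S$ belongs to $E$ if and only if there are smooth points
$x_n\to\xbar$ with $\sigma(\nu(x_n))\to0$.
\end{lemma}

\begin{proof}
At $x\in S$ the convex function $f$ has the directional derivative
$f_x(u)=\max_i\dist(u,\Tan_{A_i}(x))$, and $f(x+u)\ge f_x(u)$. The function $f_x$ is convex and
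positively homogeneous, with zero set $K(x)$. In particular it is invariant under translation by any
linear subspace contained in $K(x)$. Fix $y\in\ri S$. Since $K(y)=L$, there is $\gamma>0$ with
\begin{equation}\label{e:aff}
f(z)\ge f_y(z-y)\ge\gamma\dist(z,\aff S)\quad\forall z\in\Ebb.
\end{equation}

Let $x$ be smooth with normal $\nu$. Then $\Tan_S(x)$ is a half-space of $L$, so \eqref{e:N} forces
$K(x)=\Tan_S(x)$. Hence $f_x(\nu)>0$, and $f_x(u)=f_x(\nu)\ip{\nu}{u}_+$ for $u\in L$. As
$h(\nu)=\ip{\nu}{x}$, the largest constant in \eqref{e:sigma} is $\sigma(\nu)=f_x(\nu)$.

Suppose that the sets are subtransversal at $\xbar$ with constant $\kappa$. For smooth $x$ near
$\xbar$ and small $t>0$ we have $f(x+t\nu(x))\ge t/\kappa$. So $\sigma(\nu(x))\ge1/\kappa$.

Conversely, suppose that $\sigma(\nu(x))\ge s>0$ for all smooth $x$ near $\xbar$. We first find
$\kappa$ such that
\begin{equation}\label{e:inaff}
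\dist(z,S)\le\kappa f(z)\quad\mbox{for all $z\in\aff S$ near $\xbar$}.
\end{equation}
This is trivial if $\xbar\in\ri S$, so let $\xbar\in\rbd S$. Choose $r>0$ with
$y+(r\Ball\cap L)\subset S$. A point $z\in(\aff S)\setminus S$ can be written as $z=x+\tau(x-y)$ with
$x\in\rbd S$ and $\tau>0$. By continuity of the gauge, $x$ is near $\xbar$ when $z$ is. Take smooth
points $x_n\to x$. For large $n$, \eqref{e:sigma} gives
\[
f(x_n+\tau(x_n-y))\ge s\tau\ip{\nu(x_n)}{x_n-y}\ge s\tau r.
\]
Thus $f(z)\ge s\tau r$. Since $\dist(z,S)\le\tau\|x-y\|$, this proves \eqref{e:inaff}.

Now let $z\in\Ebb$ be near $\xbar$, and let $z'$ be its projection onto $\aff S$. The function $f$ is
$1$-Lipschitz, so \eqref{e:inaff} and \eqref{e:aff} yield
\[
\dist(z,S)\le\|z-z'\|+\kappa f(z')\le\left(\kappa+\frac{1+\kappa}{\gamma}\right)f(z).\qedhere
\]
\end{proof}

\begin{thm}[subtransversality is generically necessary]\label{t:generic}
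Suppose that every orbit of some projection method converges R-linearly.
\begin{enumerate}[(i)]
\item The exceptional set $E$ is contained in $\rbd S$, and is closed and nowhere dense in $\rbd S$.
It is empty if $S$ is polyhedral.
\item If $S$ is compact, then $E=\Lim D$ for some at most countable $G_\delta$ subset $D$ of the
space $X$.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem \ref{t:cones}, Lemma \ref{l:slope} applies.

(i) The lemma gives $E\subset\rbd S$. By \eqref{e:sigma} and the continuity of $\nu$, the sets
\[
\{x\in\Sigma\mid\sigma(\nu(x))\ge1/j\}
=\{x\in\Sigma\mid jf(z)\ge\ip{\nu(x)}{z-x}\ \ \forall z\in\aff S\},\qquad j\ge1,
\]
are closed in $\Sigma$. They cover $\Sigma$ because $\sigma>0$. By Baire's theorem the union of their
interiors in $\Sigma$ is dense in $\Sigma$, and hence in $\rbd S$. By Lemma \ref{l:slope} this union
does not meet the closed set $E$. If $S$ is polyhedral, then $X$ is finite, so $\sigma$ is bounded
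away from zero and $E=\emptyset$.

(ii) Now $h$ is continuous, so \eqref{e:sigma} shows that $X_j:=\{\nu\in X\mid\sigma(\nu)<1/j\}$ is
open in $X$. These sets decrease and have empty intersection. By Lemma \ref{l:slope} and compactness
of $E$, there are finite sets $D_j\subset X_j$ with
\[
E\subset\bigcup_{\nu\in D_j}F_\nu+\tfrac1j\Ball.
\]
Put $D:=\bigcup_jD_j$. Each closed set $X\setminus X_j$ contains only finitely many points of $D$.
Therefore $X\setminus D=\bigcup_j\left((X\setminus X_j)\setminus D\right)$ is an $F_\sigma$ subset of
$X$.

Each $\nu$ belongs to only finitely many $D_j$, so $E\subset\Lim D$. Conversely, a point
$x\in\Lim D$ is a limit of points $x_n\in\ri F_{\nu_n}$ with distinct $\nu_n\in D$. These points are
smooth and $\sigma(\nu_n)\to0$. Thus $x\in E$.
\end{proof}

\begin{remark}
The slow orbits used above start arbitrarily close to their limits. So if R-linear convergence is
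assumed only for starting points in an open set $U$, then \eqref{e:N} holds at the points of
$S\cap U$, and Theorem \ref{t:generic}(i) holds for $E\cap U$. In the plane, $S$ is either polyhedral
or has an interior point, and an interior point implies subtransversality \cite{BauBor96}. Hence in
the plane no common rate is needed to conclude subtransversality in \cite[Theorem 5.4]{LTT}.
\end{remark}

\section{Application: exactness for alternating projections}\label{s:AP}
We now prove the converses of Theorems \ref{t:cones} and \ref{t:generic}. Both use the sets
\begin{equation}\label{e:AB}
A:=\Rbb^d\times\{0\},\qquad B:=\epi\phi,
\end{equation}
where $\phi:\Rbb^d\to\Rbb_+$ is convex and its zero set is compact with nonempty interior. We identify
$A$ with $\Rbb^d$, so that $S=A\cap B=\phi^{-1}(0)$ and $L=\Rbb^d$. Normal cones to $S$ are taken in
$\Rbb^d$.

Every orbit of $T=P_AP_B$ lies in $A$ after one step, so we assume $x_0\in A$. On $A$ the mapping $T$
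is the proximal mapping of $\phi^2/2$; compare \cite{BDNP}. Thus
\begin{equation}\label{e:prox}
x_{k-1}-x_k=\phi(x_k)g_k,\qquad g_k\in\partial\phi(x_k),\qquad k\ge1.
\end{equation}

The following lemma combines two known observations. One is the monotonicity of the rate in
\cite[Lemma 5.1]{LTT}. The other is that Fej\'er monotone sequences approach their limits along
normal directions \cite{Rock21,BKW}.

\begin{lemma}[orbits that are not linearly convergent]\label{l:notlinear}
Suppose that a sequence \eqref{e:prox} converges to $\xbar$, but not R-linearly. Then $\phi(x_k)>0$
for all $k$, $g_k\to0$, and $\phi(x_k)=o(\|x_k-\xbar\|)$. Moreover, there is a unit vector
$v\in N_S(\xbar)$ with $\ip{g}{v}\le0$ for all $g\in\partial\phi(\xbar)$.
\end{lemma}

\begin{proof}
The sequence is not eventually constant, so $\phi(x_k)>0$. Monotonicity of $\partial\phi$ and
\eqref{e:prox} give $\ip{g_k-g_{k+1}}{g_{k+1}}\ge0$, so $\|g_k\|$ is nonincreasing. The subgradient
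inequality gives $\phi(x_{k-1})\ge(1+\|g_k\|^2)\phi(x_k)$. If $\|g_k\|$ had a positive limit, then
$\phi(x_k)$ and the steps \eqref{e:prox} would decay geometrically, and the convergence would be
R-linear. Hence $g_k\to0$, and $\phi(x_k)\le\ip{g_k}{x_k-\xbar}=o(\|x_k-\xbar\|)$.

Let $v$ be a cluster point of $(x_k-\xbar)/\|x_k-\xbar\|$. For $y\in S$, the inequality
$\|\xbar-y\|\le\|x_k-y\|$ reads $2\ip{x_k-\xbar}{y-\xbar}\le\|x_k-\xbar\|^2$. So $v\in N_S(\xbar)$.
For $g\in\partial\phi(\xbar)$ we have $\ip{g}{x_k-\xbar}\le\phi(x_k)$, and therefore $\ip{g}{v}\le0$.
\end{proof}

\subsection{The exceptional sets that occur}
In the next construction the slope of $\phi$ is positive at each smooth point of $S$, but is not
bounded away from zero. That pointwise conditions on cones can hold without a uniform error bound was
shown by Bauschke, Borwein and Tseng \cite{BBT}.

\begin{thm}[characterization of exceptional sets]\label{t:allsets}
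Let $S\subset\Rbb^d$ be compact and convex with nonempty interior, and let $E\subset S$. The following
are equivalent.
\begin{enumerate}[(a)]
\item In some Euclidean space containing $\Rbb^d$ there are finitely many closed convex sets with
intersection $S$ and exceptional set $E$, and a projection method for them whose orbits all converge
R-linearly.
\item The same holds for alternating projections between two sets of the form \eqref{e:AB}.
\item $E=\Lim D$ for some at most countable $G_\delta$ subset $D$ of $X$.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (b) implies (a), and (a) implies (c) by Theorem \ref{t:generic}. Assume (c), and list the
elements of $D$ without repetition as $\nu_1,\nu_2,\dots$.

\emph{Step 1: normals at nonsmooth points.} Let $Z_j$ be the set of all vectors
$(\nu'+\nu'')/\|\nu'+\nu''\|$, where $\nu',\nu''$ are unit normals to $S$ at one and the same point
and $\|\nu'-\nu''\|\ge1/j$. The denominator is nonzero because $\inte S\ne\emptyset$, and $Z_j$ is
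compact. Put $Z:=\bigcup_jZ_j$. Wherever such a sum $\nu'+\nu''$ is normal to $S$, so are $\nu'$ and
$\nu''$. Hence $Z\cap X=\emptyset$. At a nonsmooth boundary point the normal cone is convex and is
not a ray, so each unit normal $\nu'$ is a limit of other unit normals $\nu''$ at that point. It
follows that
\begin{equation}\label{e:dense}
(X\cup Z)\cap N_S(x)\mbox{ is dense in the set of unit vectors of }N_S(x)\quad\forall x\in S.
\end{equation}

\emph{Step 2: the function $\phi$.} The set $X\setminus D$ is a countable union of sets closed in $X$.
Their closures in the unit sphere miss $D$. So there are closed subsets $C_1\subset C_2\subset\cdots$
of the sphere that miss $D$ and cover $(X\setminus D)\cup Z$. Choose an open neighborhood $U_n$ of
$\nu_n$ in the sphere such that
\begin{equation}\label{e:Un}
U_n\cap\left(C_n\cup\{\nu_1,\dots,\nu_{n-1}\}\right)=\emptyset,\qquad
F_\nu\subset F_{\nu_n}+\tfrac1n\Ball\quad\forall\nu\in U_n.
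\end{equation}
The second requirement can be met because $\nu\mapsto F_\nu$ has a compact graph. Define
\[
\omega(\nu):=\inf\left(\{1\}\cup\{1/n\mid\nu\in U_n\}\right),\qquad
\phi(x):=\sup_{\|\nu\|=1}\omega(\nu)\left(\ip{\nu}{x}-h(\nu)\right)_+.
\]
Each element of $X\cup Z$ lies in only finitely many $U_n$, so $\omega>0$ on $X\cup Z$. The function
$\phi$ is convex, is $1$-Lipschitz, and vanishes on $S$. It is positive at each $x\notin S$, by
\eqref{e:dense} applied at $P_Sx$. Thus $A\cap B=S$.

\emph{Step 3: convergence.} Let $\xbar\in S$ and let $v\in N_S(\xbar)$ be a unit vector. By
\eqref{e:dense} there is a unit vector $\nu\in N_S(\xbar)$ with $\omega(\nu)>0$ and $\ip{\nu}{v}>0$.
Since $\omega(\nu)\nu\in\partial\phi(\xbar)$, no vector $v$ as in Lemma \ref{l:notlinear} exists. So
every orbit converges R-linearly, and Lemma \ref{l:slope} applies.

\emph{Step 4: the exceptional set.} As $\phi$ is $1$-Lipschitz, we have $\phi/\sqrt2\le f\le\phi$ on
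$\Rbb^d$. Let $x\in\ri F_{\nu_n}$. This point is smooth, so $\ip{\nu}{x}-h(\nu)$ is negative on the
compact complement of $U_n$ in the sphere. For small $t>0$, only vectors $\nu\in U_n$ contribute to
$\phi(x+t\nu_n)$, which is therefore at most $t/n$. Hence $\sigma(\nu_n)\le1/n$. By Lemma
\ref{l:slope}, every point of $\Lim D$ is exceptional.

Conversely, let $x$ be exceptional, and take smooth points $x_j\to x$ with $\sigma(\nu(x_j))\to0$.
Since $\sigma\ge\omega/\sqrt2$ on $X$, we have $\nu(x_j)\in U_{n_j}$ for large $j$, with
$n_j\to\infty$. By \eqref{e:Un}, $\dist(x_j,F_{\nu_{n_j}})\to0$. So $x\in\Lim D$.
\end{proof}

\begin{cor}[strictly convex and polyhedral intersections]
Let $S$ be as in Theorem \ref{t:allsets}.
\begin{enumerate}[(i)]
\item If $S$ is strictly convex, the sets $E$ that occur are exactly the closed nowhere dense subsets
of its boundary.
\item The empty set is the only one that occurs if and only if $S$ is a polytope.
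\end{enumerate}
\end{cor}

\begin{proof}
A discrete subspace of a metric space is open in its closure, and hence is a $G_\delta$ set.

(i) One direction is Theorem \ref{t:generic}(i). Let $E\ne\emptyset$ be closed and nowhere dense in
the boundary. For each $j$ choose a finite subset of $\Sigma\setminus E$ within Hausdorff distance
$1/j$ of $E$. The set of accumulation points of their union $G$ is $E$, so $G$ is discrete. By strict
convexity $\nu\mapsto F_\nu$ is single-valued and continuous. Hence $D:=\nu(G)$ is discrete, and
$\Lim D=E$. For $E=\emptyset$ take $D=\emptyset$.

(ii) For a polytope use Theorem \ref{t:generic}(i). Otherwise $X$ is infinite, because $S$ is the
intersection of its tangent half-spaces \cite[Theorem 18.8]{Rock70}. So $X$ has a countably infinite
discrete subset $D$, and $\Lim D\ne\emptyset$ by compactness.
\end{proof}

If $S$ is a disc, we obtain pairs of convex sets in $\Rbb^3$ for which all alternating projections
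sequences converge R-linearly, while subtransversality fails on a Cantor set whose length is
arbitrarily close to that of the boundary circle.

\subsection{The tangent cones that occur}
At relative interior points and at smooth points, condition \eqref{e:N} says that the tangent cone of
the intersection equals the intersection of the tangent cones. At other points it leaves a gap
between the two cones. Every such gap occurs.

\begin{thm}[characterization of tangent cones]\label{t:allcones}
Let $C\subset K\subsetneq\Rbb^d$ be closed convex cones with $\inte C\ne\emptyset$. There are sets
$A,B$ of the form \eqref{e:AB} such that $0\in S$, $\Tan_S(0)=C$, $\Tan_A(0)\cap\Tan_B(0)=K$, and
every alternating projections sequence converges R-linearly.
\end{thm}

The idea is to let the order of growth of $\phi$ vary continuously between the two cones. The sublevel
sets are then almost conical wherever an orbit is slow. Such an orbit turns around the origin instead
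of approaching it.

\begin{proof}
\emph{Step 1: construction.} Fix a unit vector $e\in\inte C$. The sets
\[
Q_0:=\{\nu\in K^\circ\mid\ip{\nu}{e}=-1\}\ \subset\ Q_1:=\{\nu\in C^\circ\mid\ip{\nu}{e}=-1\}
\]
are nonempty and compact, and they generate $K^\circ$ and $C^\circ$. Let $p_0,p_1$ be their support
functions, so that $K=\{p_0\le0\}$ and $C=\{p_1\le0\}$. For $\theta\in[0,1]$ put
$p_\theta:=(1-\theta)p_0+\theta p_1$. With $R:=\max_{\nu\in Q_1}\|\nu\|\ge1$ we have
\begin{equation}\label{e:p}
|p_\theta(x)|\le R\|x\|,\qquad|p_\theta(x)-p_{\theta'}(x)|\le2R|\theta-\theta'|\,\|x\|,\qquad
p_\theta(x+se)=p_\theta(x)-s.
\end{equation}
Let $S:=\{x\mid p_1(x)+\|x\|^2\le0\}$. This set is compact and convex, and it contains $0$ and a ball
$e/2+r\Ball$ with $r>0$. Moreover $S\setminus\{0\}\subset\inte C$ and $\Tan_S(0)=C$. Its support
function $h$ is nonnegative and vanishes exactly on $C^\circ$. Define the convex function
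$\phi:=\max\{\phi_1,\phi_2\}$, where
\[
\phi_1(x):=\max_{\theta\in[0,1]}\left(p_\theta(x)_+\right)^{1+\theta},\qquad
\phi_2(x):=\max_{\|\nu\|=1}h(\nu)\left(\ip{\nu}{x}-h(\nu)\right)_+\le\tfrac14\|x\|^2.
\]

The function $\phi$ vanishes on $S$. Conversely, if $\phi(x)=0$, then $\ip{\nu}{x}\le h(\nu)$ for all
unit vectors $\nu$. For $h(\nu)>0$ this follows from $\phi_2(x)=0$, and for $h(\nu)=0$ it follows
from $p_1(x)\le0$. So $\phi^{-1}(0)=S$.

The cone $\Tan_A(0)\cap\Tan_B(0)$ consists of the vectors $v$ with $\phi(tv)=o(t)$ as
$t\downarrow0$. It is contained in $K$ because $\phi\ge p_0$. If $p_0(v)<0$, then $p_\theta(v)\le0$
on some interval $[0,\theta_0]$ with $0<\theta_0\le1$, so $\phi(tv)=O(t^{1+\theta_0})$. Such vectors
are dense in $K$ by \eqref{e:p}. Hence $\Tan_A(0)\cap\Tan_B(0)=K$.

\emph{Step 2: limits other than the origin.} Let $\xbar\in S\setminus\{0\}$ and let $v$ be a unit
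normal to $S$ at $\xbar$. Then $\ip{v}{\xbar}=h(v)\ge0$. As $\xbar\in\inte C$, this gives
$v\notin C^\circ$, so $h(v)>0$. Also $h(v)v\in\partial\phi(\xbar)$. By Lemma \ref{l:notlinear}, every
orbit with limit $\xbar$ converges R-linearly.

\emph{Step 3: the sublevel sets are almost conical.} Suppose that an orbit converges to $0$, but not
R-linearly. Put $t_k:=\|x_k\|$. By Lemma \ref{l:notlinear}, $0<\phi(x_k)=o(t_k)$ and $g_k\to0$. Fix
$0<\eta<\min\{1,r/3\}$, and put $\delta:=\eta/(16R)$ and $y_k:=2x_k+\eta t_ke$. We claim that
\begin{equation}\label{e:conical}
\phi(y_k)\le\phi(x_k)\quad\mbox{for all large }k.
\end{equation}
Note that $\|y_k\|\le3t_k$ and $p_\theta(y_k)=2p_\theta(x_k)-\eta t_k$. If $p_1(x_k)<\eta t_k/4$ and
$k$ is large, then $y_k\in S$ and \eqref{e:conical} holds.

Otherwise let $\theta_k$ be the least $\theta$ with $p_\theta(x_k)\ge\eta t_k/4$. Then
$p_\theta(y_k)<0$ for $\theta<\theta_k$, and $p_\theta(y_k)\le2Rt_k$ for all $\theta$. For large $k$
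we get
\[
\phi(y_k)\le\max\left\{(2Rt_k)^{1+\theta_k},\tfrac94t_k^2\right\}\le4R^2t_k^{1+\theta_k}.
\]
Put $\theta'_k:=(\theta_k-\delta)_+$. By \eqref{e:p}, $p_{\theta_k'}(x_k)\ge\eta t_k/8$, so
\[
\phi(x_k)\ge(\eta/8)^2\,t_k^{1+\theta_k'}.
\]
Since $\phi(x_k)=o(t_k)$, we cannot have $\theta_k'=0$ for large $k$. Hence
$\theta'_k=\theta_k-\delta$ and $\phi(y_k)/\phi(x_k)=O(t_k^\delta)$. This proves \eqref{e:conical}.

\emph{Step 4: contradiction.} Let $d_k:=x_{k-1}-x_k=\phi(x_k)g_k$, so that $\|d_k\|=o(t_k)$. By the
subgradient inequality,
\begin{equation}\label{e:level}
\ip{d_k}{y-x_k}\le0\quad\mbox{whenever }\phi(y)\le\phi(x_k).
\end{equation}
Taking $y=y_k$ gives $\ip{d_k}{x_k}\le\eta t_k\|d_k\|$ for large $k$. Therefore
$t_{k-1}^2-t_k^2=2\ip{d_k}{x_k}+\|d_k\|^2\le3\eta t_k\|d_k\|$, and so
\[
t_{k-1}-t_k\le3\eta\|d_k\|\quad\mbox{for large }k.
\]
Letting $y$ range over $e/2+r\Ball$ in \eqref{e:level} gives
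$\frac12\ip{d_k}{e}+r\|d_k\|\le t_k\|d_k\|$. Hence $r\|d_k\|\le-\ip{d_k}{e}$ once $t_k\le r/2$. Since
$\sum_{k>n}d_k=x_n$, for large $n$ these estimates yield
\[
t_n\le3\eta\sum_{k>n}\|d_k\|\le-\frac{3\eta}{r}\ip{x_n}{e}\le\frac{3\eta}{r}\,t_n<t_n.
\]
This is impossible, so all orbits converge R-linearly.
\end{proof}

Our last example shows that Theorem \ref{t:generic} fails in Hilbert space, even when the sets have
only one common point.

\begin{eg}[finite dimensionality is needed]\label{eg:hilbert}
In $\ell^2\times\Rbb$ let $A:=\{(x,0)\mid|x(n)|\le4^{-n}\ \forall n\}$ and $B:=\epi\phi$, where
$\phi(x):=\sum_n2^{-n}|x(n)|$. Then $A\cap B=\{0\}$. If $e_n$ is the $n$th unit vector, the point
$a_n:=(4^{-n}e_n,0)\in A$ satisfies $\dist(a_n,B)\le2^{-n}\|a_n\|$. So the sets are not subtransversal
at $0$.

For $(x,0)\in A$ with $x\neq0$ we have $P_AP_B(x,0)=(x^+,0)$, where
\[
x^+(n)=\operatorname{sign}(x(n))\left(|x(n)|-2^{-n}\phi(x^+)\right)_+ .
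\]
Here $\phi(x^+)>0$, since otherwise $x=x^+=0$. Thus $x^+$ is supported in some finite set
$\{1,\dots,N\}$, and so are all later iterates. They satisfy \eqref{e:prox} with
$2^{-N}\le\|g_k\|\le1$. As in the proof of Lemma \ref{l:notlinear}, they converge R-linearly.
\end{eg}

\begin{thebibliography}{99}

\bibitem{BGM} C.~Badea, S.~Grivaux and V.~M\"uller.
The rate of convergence in the method of alternating projections. arXiv:1006.2047.

\bibitem{BauBor93} H.~H. Bauschke and J.~M. Borwein.
On the convergence of von Neumann's alternating projection algorithm for two sets.
{\em Set-Valued Anal.} 1 (1993), 185--212.

\bibitem{BauBor96} H.~H. Bauschke and J.~M. Borwein.
On projection algorithms for solving convex feasibility problems.
{\em SIAM Rev.} 38 (1996), 367--426.

\bibitem{BBT} H.~H. Bauschke, J.~M. Borwein and P.~Tseng.
Bounded linear regularity, strong CHIP, and CHIP are distinct properties.
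{\em J. Convex Anal.} 7 (2000), 395--412.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes.
{\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Second edition, Springer, 2017.

\bibitem{BDNP} H.~H. Bauschke, M.~N. Dao, D.~Noll and H.~M. Phan.
Proximal point algorithm, Douglas--Rachford algorithm and alternating projections: a case study.
arXiv:1501.06603.

\bibitem{BDH} H.~H. Bauschke, F.~Deutsch and H.~Hundal.
Characterizing arbitrarily slow convergence in the method of alternating projections.
arXiv:0710.2387.

\bibitem{BKW} H.~H. Bauschke, M.~Krishan Lal and X.~Wang.
Directional asymptotics of Fej\'er monotone sequences. {\em Optim. Lett.} 17 (2023).

\bibitem{Deimling} K.~Deimling. {\em Nonlinear Functional Analysis}. Springer, 1985.

\bibitem{IKS} A.~F. Izmailov, A.~S. Kurennoy and M.~V. Solodov.
Critical solutions of nonlinear equations: local attraction for Newton-type methods.
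{\em Math. Program.} 167 (2018).

\bibitem{Kruger} A.~Y. Kruger. About intrinsic transversality of pairs of sets. arXiv:1701.08246.

\bibitem{KLT} A.~Y. Kruger, D.~R. Luke and N.~H. Thao.
About subtransversality of collections of sets. arXiv:1611.04787.

\bibitem{LTT} D.~R. Luke, M.~Teboulle and N.~H. Thao.
Necessary conditions for linear convergence of iterated expansive, set-valued mappings with
application to alternating projections. arXiv:1704.08926. Numbering refers to the version dated
April 28, 2017.

\bibitem{LukThaTam} D.~R. Luke, N.~H. Thao and M.~K. Tam.
Quantitative convergence analysis of iterated expansive, set-valued mappings. arXiv:1605.05725.

\bibitem{OSW} H.~Ochiai, Y.~Sekiguchi and H.~Waki.
Exact convergence rates of alternating projections for nontransversal intersections.
arXiv:2108.06026.

\bibitem{Rock70} R.~T. Rockafellar. {\em Convex Analysis}. Princeton University Press, 1970.

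\bibitem{Rock21} R.~T. Rockafellar.
Advances in convergence and scope of the proximal point algorithm.
{\em J. Nonlinear Convex Anal.} 22 (2021).

\bibitem{Zar} E.~H. Zarantonello.
Projections on convex sets in Hilbert space and spectral theory.
In {\em Contributions to Nonlinear Functional Analysis}, Academic Press, 1971, 237--424.

\end{thebibliography}

\end{document}
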